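# LIMITS OF CLOSED-FORM STEPS BUILT FROM SUMS AND MAXIMA FOR BURG'S ENTROPY

Claude

*Autonomous unpublished manuscript*

**Abstract.** The hybrid algorithm of Censor, De Pierro and Iusem replaces the nonlinear equation in Bregman's method by a formula which produces an underrelaxed step. We study how large a relaxation parameter such formulas can guarantee, on rows with $n$ nonzero entries having the sign of the right-hand side. Our formulas are deterministic. They see the iterate only through its inner product with the row, a fixed number of maxima, and some further sums, of arbitrary continuous functions of single coordinates. With $q$ further sums taken in one pass, the best guarantee has exact order $n^{-1/(2q+1)}$. It tends to an explicit elliptic modulus when $q/\log n$ has a finite positive limit. With adaptively chosen sums, $(1+o(1))\log_2\log n$ are necessary and sufficient for a fixed guarantee in $(0,1)$. An example shows that the loss can accumulate over polynomially many sweeps.

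## 1. INTRODUCTION

Burg's entropy is used in spectral estimation and in image reconstruction, where it leads to problems of the form

$$\max \sum_j \log x_j\quad\text{s.t.}\quad Ax\le b,\ x>0 . \tag{1}$$

Bregman's method [3,5,8] treats (1) one row at a time, and each of its steps calls for the root of a nonlinear equation. For Shannon's entropy, the algorithm MART avoids this equation by a closed formula (see [6, Chapter 6]). On rows of zeros and ones that formula gives the exact step.

Censor, De Pierro and Iusem [4] found a counterpart for Burg's entropy. In their Section 5 they ask for a formula whose step is a Bregman step with relaxation parameter in some interval $[\varepsilon,1]$. They exhibit one, for rows satisfying a sign condition, which uses an inner product and a maximum. Their $\varepsilon$ depends on the data and on the starting point.

We ask how much better a formula can be if it may also compute further sums over the row, such as norms, moments, or values and derivatives of the function whose root is sought. The formula of [4] turns out to guarantee exactly $\varepsilon=1/n$. Without further sums this is optimal up to a constant. One more sum gives $n^{-1/3}$, two simultaneous sums give $n^{-1/5}$, and these exponents are again optimal. No bounded number of sums makes $\varepsilon$ independent of $n$, even if they are chosen adaptively. All these obstructions occur on the row of ones, where MART is exact.

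Our constructions rest on known ideas. One is bisection on a logarithmic scale, used for instance by Ye [14]. The other is the estimate of interpolation errors for Markov functions by Blaschke products, for which see Beckermann, Bisch and Luce [1, Theorem 2.1] and their account of Zolotarev's work.

The contribution here is the converse, which holds for arbitrary summands. We know of no earlier bound of this kind for Bregman steps. The lower bounds for root finding in [7,11] concern the order of convergence or the dependence on the accuracy. Wagstaff et al. [12] show that some symmetric functions of $n$ numbers cannot be approximated from fewer than $n$ fixed continuous sums. Adaptivity needs separate care: Krieg, Novak and Ullrich [10] show that it can make continuous measurements exponentially more efficient. We handle it with a theorem of Kane [9] on equal-weight quadrature.

The constants in our negative results are large, so their content is asymptotic. The results do not cover randomized procedures, or procedures which sort the row or address its coordinates individually.

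## 2. STEP FORMULAS AND THEIR GUARANTEES

Consider one constraint $\langle a,x\rangle\le b$. We discard the zero entries of $a$ and let $n$, the *length* of the row, be the number of remaining ones. We assume the sign condition of [4]:

$$a_jb>0,\qquad 1\le j\le n. \tag{2}$$

A *step* $s\in\mathbb R$ replaces $1/x_j$ by $1/x_j-sa_j$. It is *admissible* if all these numbers are positive. The new value of the inner product is

$$g(s)=\sum_{j=1}^n\frac{a_jx_j}{1-a_jx_js},$$

which increases strictly with $s$. The *exact step* $s^*$ is the admissible solution of $g(s)=b$. When $g(0)\ne b$, the relaxation parameter of a step $s$ is

$$\alpha=\frac{g(s)-g(0)}{b-g(0)} .$$

The hybrid step of [4], with its damping factor equal to 1, is

$$s_H=\frac{b-\langle a,x\rangle}{|b|\max_j|a_jx_j|}. \tag{3}$$

The complete algorithms keep multipliers $z\ge0$ with $1/x_j=(A^Tz)_j$. On row $i$ they apply the step $\min\{z_i,s\}$ and subtract it from $z_i$.

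**Definition.** Let $T,q_1,\dots,q_p$ be positive integers, with $p\ge0$. A *formula of type* $(q_1,\dots,q_p)$ *with $T$ maxima* is a deterministic procedure which knows $a$ and $b$, returns a step $s$, and learns about $x>0$ only as follows.

(*i*) It receives $\langle a,x\rangle$.

(*ii*) It then makes $p$ *passes*. In pass $l$ it selects $q_l$ functions $\psi$ at once, and receives the sums $\sum_j\psi(a_j,x_j)$.

(*iii*) Before, between or after the passes it may select a function $\psi$ and receive $\max_j\psi(a_j,x_j)$. It does so at most $T$ times.

Each $\psi$ must be continuous in its second argument. The choice of $\psi$, and the final choice of $s$, may depend in any way on $a$, $b$ and the numbers received earlier. Arithmetic is exact.

Some restriction on the summands is needed. An injective $\psi$ with values linearly independent over the rationals would reveal all the pairs $(a_j,x_j)$ in one sum.

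A formula is *underrelaxed* if, for all rows of length $n$ satisfying (2) and all $x>0$, its step lies between $0$ and $s^*$. Its *guarantee* is the infimum of $\alpha$ over these data. Let $\varepsilon_n(q_1,\dots,q_p)$ be the supremum of the guarantees of underrelaxed formulas of the given type, with $T$ maxima. For $p=0$ we write $\varepsilon_n(0)$. Throughout, $n\ge2$ and

$$r=\sum_{l=1}^p q_l,\qquad N=\prod_{l=1}^p(q_l+1).$$

Let $\vartheta_2,\vartheta_3,\vartheta_4$ be Jacobi's theta constants. The elliptic modulus with nome $w$ is

$$\Lambda(w)=\frac{\vartheta_2(w)^2}{\vartheta_3(w)^2}=4\sqrt w\left(\frac{\sum_{j\ge0}w^{j(j+1)}}{1+2\sum_{j\ge1}w^{j^2}}\right)^2\le4\sqrt w .$$

It is an increasing homeomorphism of $(0,1)$.

**Theorem 1.** *Fix $T\ge1$.*

(*i*) *There is a constant $C_T$ such that, for all $n\ge2$ and $q\ge0$,*
$$n^{-1/(2q+1)}\le\varepsilon_n(q)\le C_T\,n^{-1/(2q+1)} .$$

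(*ii*) *If $n\to\infty$ and $q/\log n\to\gamma\in(0,\infty)$, then $\varepsilon_n(q)\to\Lambda(e^{-1/\gamma})$.*

For example, the guarantee $1/2$ costs asymptotically about $0.249\log n$ sums in one pass.

**Theorem 2.** *If $p\ge1$ and $1\le T\le n^{1/3}$, then*
$$n^{-1/(2N-1)}\le\varepsilon_n(q_1,\dots,q_p)\le16\,r\,n^{-1/(108pN)} .$$

The two exponents differ by a factor of order $p$, and we do not know the exact exponent for $p\ge2$. They still determine, to leading order, the number of sums needed for a fixed guarantee $\varepsilon\in(0,1)$. With all $q_l=1$, it suffices to take $r=\log_2\log n+O(1)$. Conversely, $p\le r$ and $N\le2^r$ force
$$108\,r2^r\log(16r/\varepsilon)\ge\log n,$$
so that $r\ge\log_2\log n-O(\log\log\log n)$.

We use the following classical facts [13, Chapters 21 and 22], in which all theta constants have nome $w$:

$$\frac{\vartheta_4}{\vartheta_3}=\prod_{j\ge1}\Big(\frac{1-w^{2j-1}}{1+w^{2j-1}}\Big)^2,\qquad 
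\frac{\vartheta_3^2-\vartheta_4^2}{\vartheta_3^2+\vartheta_4^2}=\Lambda(w^2),\qquad
\Big(\frac{\vartheta_3-\vartheta_4}{\vartheta_3+\vartheta_4}\Big)^2=\Lambda(w^4), \tag{4}$$

$$\vartheta_4^2\le 1+4\sum_{j\ge1}\frac{w^j\cos j\phi}{1+w^{2j}}\le\vartheta_3^2\qquad(\phi\in\mathbb R). \tag{5}$$

The series in (5) is the Fourier series of $\vartheta_3^2\,\mathrm{dn}(\vartheta_3^2\phi/2)$.

## 3. TWO IMPROVED HYBRID STEPS

Dividing the row by $b$ and multiplying the step by $b$, we may assume in this section that $b=1$. Put

$$u_j=a_jx_j>0,\qquad U=\sum_j u_j,\qquad M=\max_j u_j,\qquad \rho=|1-U|.$$

If $\rho=0$ we return $s=0$. Otherwise we describe the step by a parameter $\sigma>0$:

$$\begin{aligned}
&s=1/(\sigma+M),&&\delta_j=M-u_j,&&\sigma_H=MU/\rho,&&\text{if }U<1,\\
&s=-1/\sigma,&&\delta_j=u_j,&&\sigma_H=M/\rho,&&\text{if }U>1.
\end{aligned}$$

Every such step is admissible, $\sigma_H$ corresponds to (3), and in both cases

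$$\alpha=F(\sigma):=\frac1\rho\sum_{j=1}^n\frac{u_j^2}{\sigma+\delta_j}. \tag{6}$$

The function $F$ decreases, while $\sigma F(\sigma)$ is nondecreasing. Once $M$ is known, a value of $F$ costs one sum. Its summand is made continuous by writing $\min\{u_j,M\}$ for $u_j$.

**Proposition 1.** *We have $F(\sigma_H)\le1\le F(\sigma_H/n)$. The guarantee of (3) is exactly $1/n$.*

**Proof.** Let $U<1$. Then $F(\sigma_H)\le MU/(\rho\sigma_H)=1$. A term with $u_j=M$ gives $F(\sigma_H/n)\ge nM/U\ge1$.

Let $U>1$. Then $u_j/(\sigma_H+u_j)\le M/(\sigma_H+M)=\rho/U$, so $F(\sigma_H)\le1$. By the Cauchy–Schwarz inequality,
$$F(\sigma_H/n)\ge \frac{U^2}{M+\rho U}\ge1 .$$

In both cases $F(\sigma_H)\ge F(\sigma_H/n)/n\ge1/n$. Finally take $u_1=M$ and $u_j=(1-\sqrt M)M$ for $j\ge2$. As $M\to0$,
$$F(\sigma_H)\le M/U+(n-1)\sqrt M/\rho\to1/n. \qquad\square$$

**Formula A.** Put $\kappa=n^{1/(2N-1)}$ and $\sigma_i=\kappa^{2i}\sigma_H/n$ for $0\le i<N$.

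(*i*) Find the largest $i$ with $F(\sigma_i)\ge1$. To do so, pass $l$ divides the remaining indices into $q_l+1$ equal consecutive groups. It evaluates $F$ at the first point of every group but the first.

(*ii*) If $i=N-1$, return $\sigma=\sigma_H$. Otherwise $F(\sigma_{i+1})$ has been evaluated; return $\sigma=\sigma_{i+1}F(\sigma_{i+1})$.

**Proposition 2.** *Formula A satisfies $\kappa^{-1}\le\alpha\le1$ and $s/s^*\ge\kappa^{-2}$.*

**Proof.** If $i=N-1$, then $\sigma=\kappa\sigma_i$, so $1\ge F(\sigma)\ge F(\sigma_i)/\kappa\ge1/\kappa$.

Otherwise the monotonicity of $\sigma F(\sigma)$ gives $\sigma_i\le\sigma<\sigma_{i+1}$, and then $\sigma_i/\sigma\le F(\sigma)\le1$. Also $F(\sigma)\ge F(\sigma_{i+1})=\sigma/\sigma_{i+1}$. Multiplying the two lower bounds gives $F(\sigma)^2\ge\kappa^{-2}$.

In both cases the root of $F=1$ lies in $[\sigma_i,\sigma]$, which proves the last assertion. $\square$

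This proves the left inequalities in Theorems 1(*i*) and 2. The next formula extracts more from a single pass. It uses the freedom, granted by the definition, to process the sums in any way.

**Formula B.** Fix $\kappa>1$.

(*i*) Evaluate $F$ at $q$ nodes $\sigma_i$ in geometric progression, with ratio $\kappa^2$ and geometric mean $\sigma_H/\sqrt n$.

(*ii*) Let $\bar F$ be the supremum of all functions (6) having the observed $U$, $M$ and values at the nodes. Return a $\sigma\in[\sigma_H/n,\sigma_H]$ with $\bar F(\sigma)=1$.

The function $\bar F$ inherits the two monotonicity properties of $F$ and the inequalities of Proposition 1. Hence it is finite and continuous, and such a $\sigma$ exists. Since $F\le\bar F$, the formula is underrelaxed.

**Proposition 3.** *If $q/\log n\to\gamma\in(0,\infty)$, then $\liminf\varepsilon_n(q)\ge\Lambda(e^{-1/\gamma})$.*

**Proof.** Fix $\kappa$ with $2\gamma\log\kappa>1$, and a positive integer $J$. For large $n$ there are at least $J$ nodes on each side of $[\sigma_H/n,\sigma_H]$.

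Let $F_1,F_2$ be two functions of the form (6) which agree at the nodes. Both map the upper half-plane into the lower one, and conversely. Thus on $\mathbb C\setminus(-\infty,0]$ their quotient omits $(-\infty,0]$, and $R=\sqrt{F_1/F_2}$ has positive real part.

The function $(R-1)/(R+1)$ is therefore bounded by 1, and it vanishes at the nodes. Schwarz's lemma in the half-plane $\operatorname{Re}\sqrt\sigma>0$ gives, for $\sigma>0$,

$$\Big|\frac{R-1}{R+1}\Big|\le\prod_i\frac{|\sqrt\sigma-\sqrt{\sigma_i}|}{\sqrt\sigma+\sqrt{\sigma_i}}=\prod_i\tanh\frac{|\log(\sigma/\sigma_i)|}4 .$$

For $\sigma\in[\sigma_H/n,\sigma_H]$, pair the $j$-th node at or below $\sigma$ with the $j$-th node above it. Their logarithmic distances from $\sigma$ add up to $2(2j-1)\log\kappa$. Since $\log\tanh$ is concave, the product is at most

$$B_J=\prod_{j=1}^J\Big(\frac{1-w^{2j-1}}{1+w^{2j-1}}\Big)^2,\qquad w=\kappa^{-1/2}.$$

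Hence $F_1(\sigma)/F_2(\sigma)\ge\big((1-B_J)/(1+B_J)\big)^2$, and Formula B has at least this guarantee. By (4), the bound tends to $\Lambda(\kappa^{-2})$ as $J\to\infty$. Now let $\kappa^2$ decrease to $e^{1/\gamma}$. $\square$

## 4. FROM VECTORS TO MEASURES

A sum over the coordinates is a linear function of their counting measure. We show that, at the price of a few uncontrolled coordinates, an adversary may use measures with arbitrary real masses.

Say that a point $y$ has *depth* $\eta$ in a compact convex set $C$ if $y+\eta(C-C)\subseteq C$. It then also has every smaller depth.

**Proposition 4.** *Let $C\subset\mathbb R^k$ be compact and convex.*

(*i*) *Let $\pi$ be a coordinate projection, and let $\bar y$ have depth $\eta\in(0,1]$ in $\pi C$. Then some $y$ with $\pi y=\bar y$ has depth $\eta/(2k+2)$ in $C$.*

(*ii*) *Let $C=\operatorname{conv}\Psi(X)$, where $X$ is a compact interval and $\Psi$ is continuous. If $y$ has depth $k/n'$ for a positive integer $n'$, then $n'y$ is a sum of $n'$ points of $\Psi(X)$.*

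**Proof.** (*i*) Given $k+1$ pairs $v_i,v_i'\in C$, the mean of the $v_i'$ belongs to all the sets $C-(v_i-v_i')/(k+1)$. By Helly's theorem, some point $y^\circ$ has depth $1/(k+1)$ in $C$.

Choose $v\in C$ with $\pi v=\bar y+\eta(\bar y-\pi y^\circ)$, and put $y=(v+\eta y^\circ)/(1+\eta)$. Then $\pi y=\bar y$, and $y$ has depth $\eta/((1+\eta)(k+1))$.

(*ii*) We use Kane's theorem [9, Theorem 4]. Let $V\neq\{0\}$ be a finite-dimensional space of bounded continuous functions on a path-connected space, all with mean zero under a Borel probability measure. Put
$$\Gamma=\sup_{f\in V\setminus\{0\}}\frac{\sup f}{|\inf f|}.$$
Then, for each integer $n'>(\dim V-1)(\Gamma+1)$, there are $n'$ points, not necessarily distinct, on which every $f\in V$ sums to zero.

Take a probability measure under which $\Psi$ has mean $y$, and let $V$ be spanned by the components of $\Psi-y$. The case $V=\{0\}$ is trivial. The depth condition gives $(k/n')(\max f-\min f)\le-\min f$ for $f\in V$. Hence $\Gamma+1\le n'/k$, and the theorem applies because $\dim V\le k$. $\square$

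From now on the row is $a=(1,\dots,1)$, $b=1$, or its negative. Fix $c>0$, and confine the coordinates to the interval

$$X=\{1/(c+d)\mid 0\le d\le3n^2\}.$$

We label the points of $X$ by $d$, and write $[d]$ for the unit mass at that point. For $x\in X^n$ with labels $d_j$, a measure $\mu$ on $X$, and $\tau>0$, put

$$G_x(\tau)=\sum_{j=1}^n\frac1{d_j+\tau},\qquad G_\mu(\tau)=\int\frac{1}{d+\tau}\,\mathrm d\mu .$$

Let $L=(T+1)(2r+6)^{p+3}$ and assume $n>L$. Let $\mathcal M$ be the set of nonnegative, finitely supported measures on $X$ with mass $n-L$.

**Proposition 5.** *To every formula of type $(q_1,\dots,q_p)$ with $T$ maxima there corresponds a procedure on $\mathcal M$ with these properties.*

(*i*) *It first reads $\int x\,\mathrm d\mu$. In $p$ further rounds it reads $q_1,\dots,q_p$ integrals against $\mu$, whose integrands depend only on the readings of earlier rounds. It returns a number $s(\mu)$ which depends only on the readings.*

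(*ii*) *For all $\mu\in\mathcal M$, $\tau>0$ and $\xi\in X$, there is $x\in X^n$ with $x_1=\xi$ at which the formula returns $s(\mu)$, and*
$$G_\mu(\tau)<G_x(\tau)\le G_\mu(\tau)+L/\tau. \tag{7}$$

**Proof.** We simulate the formula. Let $\Psi$ list the summands requested so far, beginning with that of the inner product, and let $C=\operatorname{conv}\Psi(X)$. We keep a point $y\in C$, starting from the only point of $\mathbb R^0$, which has depth 1. Whenever a group of summands is appended, we extend $y$ by Proposition 4(*i*), using a fixed selection rule.

The sums are answered by the components of $\int\Psi\,\mathrm d\mu+Ly$. A maximum is answered by the maximum of its function over all of $X$. This defines the procedure in (*i*).

For (*ii*), append $1/(d+\tau)$ as a last summand and extend $y$ once more. The dimension is now $k=r+2$, and there have been $p+2$ extensions. So $y$ has depth $\eta=(2r+6)^{-p-2}$, and

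$$(L-T-1)\eta\ge(T+1)(2r+5)\ge T+1+k. \tag{8}$$

Let $\xi_0=\xi$, and let $\xi_1,\dots,\xi_T\in X$ include a maximizer for each requested maximum. Put $n'=n-T-1$ and

$$Y=\int\Psi\,\mathrm d\mu+(L-T-1)y+\sum_{i=0}^T\big(y-\Psi(\xi_i)\big).$$

The last sum lies in $(T+1)(C-C)$. By (8),
$$Y+k(C-C)\subseteq(n-L)C+(L-T-1)C=n'C .$$
By Proposition 4(*ii*), $Y$ is the sum of the values of $\Psi$ at $n'$ points of $X$. Together with $\xi_0,\dots,\xi_T$, these points form a vector $x$ with

$$\sum_{j=1}^n\Psi(x_j)=\int\Psi\,\mathrm d\mu+Ly .$$

All the simulated answers are correct for $x$, so the formula returns $s(\mu)$ there. The last component of $y$ lies in $(0,1/\tau]$, which gives (7). The same argument applies to each initial part of the run, so the simulation never supplies impossible data. $\square$

**Proposition 6.** *Take $c=n^2$, the positive row, and an underrelaxed formula. Suppose that $\mu,\mu'\in\mathcal M$ give the same readings and that $G_{\mu'}(\tau)\ge1$. Then the guarantee is at most $G_\mu(\tau)+L/\tau$.*

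**Proof.** Proposition 5 gives vectors $x,x'$ with the same step $s$. For every vector in $X^n$, the step $n^2-\tau$ is admissible and $g(n^2-\tau)=G(\tau)$. Also $0<g(0)<1$.

Since $G_{x'}(\tau)>1$, underrelaxation at $x'$ forces $s<n^2-\tau$. At $x$ we have $g(s)\le1$, and therefore $\alpha\le g(s)\le G_x(\tau)$. Apply (7). $\square$

## 5. THE CASE OF ONE PASS

Here $p\le1$ and $r=q$, so $L\le(T+1)(2q+6)^4$.

**Proposition 7.** *For every $\kappa>1$,*
$$\varepsilon_n(q)\le\Lambda(\kappa^{-2})+13L\kappa^{2q}/n. \tag{9}$$

**Proof.** We may assume $L\le n/2$, since otherwise (9) is trivial. We work in the setting of Proposition 6. For $0\le i\le q$ put

$$d_i=\frac n{12}\kappa^{2(i-q)},\qquad\beta_i=\frac{4n^2}{n^2+d_i}-1\in[1,3],\qquad\nu_i=[d_i]-\beta_i[n^2]+(\beta_i-1)[3n^2].$$

Each $\nu_i$ has mass zero and satisfies $\int x\,\mathrm d\nu_i=0$. For $m\ge0$ with $\sum m_i\le n/6$, the measure

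$$\mu_m=(n-L)[n^2]+\sum_i m_i\nu_i$$

belongs to $\mathcal M$. All these measures give the same first reading, so the procedure uses the same $q$ integrands $\psi$ for all of them. Moreover,

$$0\le G_{\mu_m}(\tau)-\sum_i\frac{m_i}{d_i+\tau}\le\frac1n. \tag{10}$$

Choose $m\in\mathbb R^{q+1}\setminus\{0\}$ with $\sum_i m_i\int\psi\,\mathrm d\nu_i=0$ for each of the $q$ integrands. Let $m^\pm$ be its positive and negative parts, and put $G_\pm(\tau)=\sum_i m_i^\pm/(d_i+\tau)$.

Consider the Toeplitz matrix

$$Q_{ij}=\frac{2\sqrt{d_id_j}}{d_i+d_j}=\frac2{\kappa^{i-j}+\kappa^{j-i}} .$$

Its symbol is the series in (5) with $w=1/\kappa$, so its eigenvalues lie in $[\vartheta_4^2,\vartheta_3^2]$. With $v_i=m_i/\sqrt{d_i}$ we obtain
$$\|Qv\|_2\ge(\vartheta_4/\vartheta_3)^2\,\big\|Q|v|\big\|_2 .$$
The $i$-th components of $Qv$ and $Q|v|$ are $2\sqrt{d_i}\,(G_+-G_-)(d_i)$ and $2\sqrt{d_i}\,(G_++G_-)(d_i)$. Hence, at some $\tau=d_i$,

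$$|G_+(\tau)-G_-(\tau)|\ge(\vartheta_4/\vartheta_3)^2\,\big(G_+(\tau)+G_-(\tau)\big).$$

Multiply $m$ by a nonzero scalar so that $G_-(\tau)\le G_+(\tau)=1$. By (4), $G_-(\tau)\le\Lambda(\kappa^{-2})$. Also
$$\sum_i m_i^\pm\le2d_q\,G_\pm(\tau)\le n/6 .$$
Thus $\mu_{m^-}$ and $\mu_{m^+}$ belong to $\mathcal M$ and give the same readings. By Proposition 6 and (10), the guarantee is at most $\Lambda(\kappa^{-2})+1/n+L/d_0$. This implies (9). $\square$

**Proof of Theorem 1.** The lower estimates are Propositions 2 and 3.

For (*i*), if $n>L$, take $\kappa=(n/L)^{1/(2q+1)}$ in (9). This gives
$$\varepsilon_n(q)\le17(L/n)^{1/(2q+1)},$$
which is trivially true also for $n\le L$. It remains to note that $L^{1/(2q+1)}\le6^4(T+1)$.

For (*ii*), fix $\kappa>1$ with $2\gamma\log\kappa<1$. Since $L=O(\log^4n)$, the last term of (9) tends to zero. Now let $\kappa^2$ increase to $e^{1/\gamma}$. $\square$

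## 6. THE CASE OF SEVERAL PASSES

The adversary now places masses on a geometric grid with ratio $K$. In each round it retreats to a subinterval of the grid and adds masses which make the readings independent of what happens in that subinterval.

For an interval $I$ of integers, $v\in\mathbb R^I$ and an integer $t$, put

$$|v|_t=\sum_{l\in I}|v_l|\min\{1,K^{l-t}\}.$$

Let $P(I,h)=\{v\in\mathbb R^I\mid v\ge0,\ \|v\|_1\le K^h\}$. Vectors on a subinterval are extended by zero, and $e_l$ denotes a unit vector.

**Proposition 8.** *Let $q,h,W$ be positive integers, $H=h+4$ and $K\ge8q$. Let $I$ consist of $(q+1)(W+2H)$ consecutive integers, and let $\Phi:\mathbb R^I\to\mathbb R^q$ be linear. Then there are a subinterval $J$ of $W$ integers and an affine map $E:P(J,h)\to P(I,h+qH)$ such that $\Phi\circ E$ is constant and*

$$Ev\ge v,\qquad|Ev|_t\le|v|_t+K^{-2}\qquad(v\in P(J,h),\ t\in J). \tag{11}$$

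**Proof.** If $\Phi=0$, take any $J$ and $Ev=v$. Otherwise put $y_l=\Phi e_l$. Choose among these vectors a basis $\{y_l\}_{l\in B}$ of their span with maximal volume, and declare it orthonormal. By Cramer's rule every $y_l$ has coordinates in $[-1,1]$, so $\|y_l\|\le\sqrt q$.

Divide $I$ into $q+1$ consecutive blocks of equal length. Call the last $W$ integers of a block its *core*. Suppose that $l_1,\dots,l_i$ have been chosen in the first $i$ cores, starting with $i=0$. If some $l$ in the next core satisfies

$$\operatorname{dist}\big(y_l,\operatorname{span}\{y_{l_1},\dots,y_{l_i}\}\big)>K^{-h-3},$$

take it as $l_{i+1}$. Otherwise stop, and let $J$ be that core. The chosen vectors are linearly independent, so we stop with $i\le q$.

For $l\in J$, write the orthogonal projection of $y_l$ on this span as $\sum_{j\le i}\lambda_jy_{l_j}$. The remainder has coordinates of modulus at most $K^{-h-3}$ in the basis indexed by $B$. Taking the inner product with the $j$-th Gram–Schmidt vector of $y_{l_1},\dots,y_{l_i}$ gives

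$$|\lambda_j|\le\sqrt q\,K^{h+3}\Big(1+\sum_{j'>j}|\lambda_{j'}|\Big).$$

Since $1+\sqrt qK^{h+3}\le K^H/4$, backward induction yields $|\lambda_j|\le\frac14K^{H(i+1-j)}$.

These representations of the $y_l$ define a linear map $D:\mathbb R^J\to\mathbb R^I$ with $\Phi Dv=\Phi v$. For $v\in P(J,h)$ we have, componentwise,

$$|Dv|\le\omega:=K^{-3}\sum_{l\in B}e_l+\frac14\sum_{j=1}^iK^{h+H(i+1-j)}e_{l_j}.$$

Put $Ev=v+\omega-Dv$. Then $\Phi Ev=\Phi\omega$ and $v\le Ev\le v+2\omega$. Both $\|v\|_1$ and $\|\omega\|_1$ are at most $K^{h+qH}/3$, so $Ev\in P(I,h+qH)$.

Finally, $t-l_j\ge2H(i+1-j)$ for $t\in J$. Therefore

$$|\omega|_t\le qK^{-3}+\frac14\sum_{j\ge1}K^{h-Hj}\le\frac{K^{-2}}8+\frac{K^{-4}}2\le\frac{K^{-2}}2 ,$$

and (11) follows. $\square$

**Proposition 9.** *Let $I$ consist of $N(10p+2)$ consecutive integers, and let $K\ge8q_l$ for all $l$. Suppose that a procedure reads, in $p$ adaptive rounds, $q_1,\dots,q_p$ affine functions of a vector in $P(I,5N-4)$. Then there are $v,v'$ in this set with the same readings, and $t,t+1\in I$, such that*
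$$|v|_t\le pK^{-2},\qquad v'_{t+1}\ge K .$$

**Proof.** We use induction on $p$. For $p=0$ we have $I=\{t,t+1\}$, and we take $v=0$, $v'=Ke_{t+1}$.

For $p\ge1$ put $N'=N/(q_1+1)$. Apply Proposition 8 to the linear part of the first round, with $h=5N'-4$ and $W=N'(10p-8)$. The sizes agree:
$$(q_1+1)(W+2H)=N(10p+2),\qquad h+q_1H=5N-4.$$

The first readings are constant on the image of $E$. After composition with $E$, the other rounds form a procedure on $P(J,h)$. Apply the inductive hypothesis to it, and take the images of the two resulting vectors under $E$. By (11) they have the required properties. $\square$

**Proposition 10.** *Let $p\ge1$, $T\le n^{1/3}$ and $K:=n^{1/(108pN)}\ge16r$. For every procedure of Proposition 5 there are $\mu,\mu'\in\mathcal M$ with the same readings, and $\tau\in[1,n/K]$, such that*
$$G_\mu(\tau)+L/\tau\le2/K,\qquad G_{\mu'}(K\tau)\ge K/2. \tag{12}$$

**Proof.** Since $2r+6\le K/2$, we have $L\le n^{1/3}K^{p+3}\le\sqrt n$.

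Counting the first reading as a round, the procedure has $p+1$ rounds, and $N$ is replaced by $2N$. Accordingly, let $I=\{1,\dots,N(20p+24)\}$ and $d_l=\sqrt n\,K^l$. For $v\in P(I,10N-4)$,

$$\sum_l v_ld_l\le\sqrt n\,K^{54pN-4}=nK^{-4}.$$

Hence

$$\mu_v=\sum_l v_ld_l\,[d_l]+\Big(n-L-\sum_l v_ld_l\Big)[n^2]$$

belongs to $\mathcal M$, and it depends affinely on $v$. Take $v,v',t$ from Proposition 9, and put $\tau=d_t$. Then $\tau\ge K\sqrt n$ and $K\tau=d_{t+1}\le n$.

Since $d_l/(d_l+\tau)\le\min\{1,K^{l-t}\}$ and $p+1\le K/8$,

$$G_{\mu_v}(\tau)+\frac L\tau\le\frac{p+1}{K^2}+\frac1n+\frac1K\le\frac2K .$$

The mass at $d_{t+1}$ alone gives $G_{\mu_{v'}}(K\tau)\ge v'_{t+1}/2\ge K/2$. $\square$

**Proof of Theorem 2.** The left inequality is Proposition 2. The right one is trivial if $K<16r$. Otherwise (12) gives $G_{\mu'}(\tau)\ge1$, and Proposition 6 bounds the guarantee by $2/K$. $\square$

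## 7. THE EFFECT ON COMPLETE SWEEPS

One poor step need not slow an algorithm down, because the next iterate may be more favorable. We show that the other constraints can restore the unfavorable iterate in every sweep. The mechanism is the stalling known for Dykstra's algorithm [2]: the primal iterates repeat while the multipliers drift.

**Theorem 3.** *Let $p\ge1$, $T\le n^{1/3}$ and $K=n^{1/(108pN)}\ge16r$. For every underrelaxed formula of type $(q_1,\dots,q_p)$ with $T$ maxima there are a solvable problem (1) in $n+1$ variables and initial multipliers $z>0$ with the following properties. All rows satisfy (2), one has length $n$, and the others have length at most 2. Under cyclic control, with exact steps on the short rows:*

(*i*) *If the formula is used on the long row, each of the first $\lfloor K\rfloor$ sweeps ends at the starting point. One coordinate of this point is half its optimal value.*

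(*ii*) *If the step on the long row always lies between $s^*/\ell$ and $s^*$, for a positive integer $\ell$, then the exact solution is reached within $\ell$ sweeps.*

Thus the unrelaxed Bregman method needs one sweep. By Proposition 2, Formula A with $\log_2\log n+O(1)$ sums needs at most two.

**Proof.** Use Proposition 10 with $c=1$ and the negative row, on which a step $s$ adds $s$ to every $1/x_j$. Put $S=K\tau$. By Proposition 5 and (12), there are $x,y\in X^n$ at which the formula returns the same step $s$, and

$$G_x(\tau)\le2/K,\qquad G_y(S)>K/2,\qquad y_1=1/S .$$

The first inequality shows that the exact step at $x$ is less than $\tau$, so $s<\tau$. Writing $1/y_j=1+d_j$, we have $1/y_j+3S\le4(d_j+S)$. Hence

$$\sum_{j=2}^n\frac1{1/y_j+3S}\ge\frac14\Big(\frac K2-1\Big)>1. \tag{13}$$

In particular $\sum y_j>1$, and so $0\le s<S/K$.

Take the following constraints, numbered $0,1,\dots,n+1$ in this order:

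$$-\sum_{j=1}^nx_j\le-1,\qquad x_j\le y_j\quad(1\le j\le n),\qquad x_1+x_{n+1}\le\frac4{3S}.$$

Without constraint 0, the solution is $x_1=x_{n+1}=2/(3S)$ and $x_j=y_j$ for $2\le j\le n$. By (13) this point satisfies constraint 0, so it solves the whole problem.

The iterates and the multipliers are related by

$$\frac1{x_1}=z_1+z_{n+1}-z_0,\qquad\frac1{x_j}=z_j-z_0\quad(2\le j\le n),\qquad\frac1{x_{n+1}}=z_{n+1}.$$

Start from $z_0=z_{n+1}=3S$, $z_1=S$, and $z_j=3S+1/y_j$ for $2\le j\le n$. The starting point is then $(y,1/(3S))$.

(*i*) Row 0 adds $s$ to $1/x_1,\dots,1/x_n$. Rows $1,\dots,n$ subtract it again. The last row then holds with equality and does nothing. The net effect is to lower $z_0,\dots,z_n$ by $s$. These multipliers are initially at least $S>Ks$, so no step is truncated during the first $\lfloor K\rfloor$ sweeps.

(*ii*) We claim that every sweep begins with $x_j=y_j$ for $2\le j\le n$ and with $z_{n+1}\ge3S/2$. This holds at the start. If it holds for a sweep, then (13) gives $s^*>3S$, so $z_0$ decreases by at least $\min\{z_0,3S/\ell\}$.

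Row 1 then sets
$$z_1=\max\{0,\ S+z_0-z_{n+1}\}\le z_0,$$
and rows $2,\dots,n$ restore $x_j=y_j$. The step on the last row is never truncated, because admissibility keeps $z_{n+1}$ positive. It gives $x_1+x_{n+1}=4/(3S)$. Since $z_1\le z_0$, we have $x_1\ge x_{n+1}$, and so $z_{n+1}\ge3S/2$. This proves the claim.

Within $\ell$ sweeps $z_0$ reaches zero. In that sweep $z_1=0$ as well, and the last row gives $x_1=x_{n+1}=2/(3S)$. $\square$

For the original hybrid step (3) the example is explicit, and it does not need very large $n$. For $n\ge64$ take $S=n/8$, $y_2=1$, and $y_j=8/n$ for $j\ne2$. The sum in (13) exceeds $2(n-2)/n>1$, and $0<s_H<8$ at $y$. Formula (3) is exact on rows of length 1. Hence the undamped hybrid algorithm returns to its starting point for at least $\lfloor n/64\rfloor$ sweeps, on a problem which the unrelaxed Bregman method solves in one.
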